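# Dimension-Free Contraction Theorem for Exploration–Exploitation Tradeoff on Landscapes With a Hidden Quasi-Concave Funnel

Claude

*Autonomous unpublished manuscript*

***Abstract*—Contraction models express the cost of a search through volume ratios alone, but they assume that the contracted regions are supplied to the optimizer. This paper proves a law of this kind for optimizers that must find those regions themselves. The search space is any convex body of any dimension, or more generally carries any log-concave distribution. The landscape is quasi-concave on a superlevel set of relative volume at least $\rho$, with no plateau there except at the maximum, and it is arbitrary below that level. We show that $O(\rho^{-1}\ln(2/\rho))$ explorative evaluations, followed by $\mathrm{polylog}(1/\eta)$ exploitative ones, reach the best $\eta$-fraction of the space ($\eta\le\rho/2$) with probability 0.9. Only comparisons are used, and neither term depends on the dimension or on any smoothness or conditioning. The same total is attained in expectation without knowing $\rho$ or $\eta$. Every optimizer needs $\Omega(1/\rho+\ln(1/\eta))$ evaluations in the worst case. Restriction to a fixed subspace cannot give the result: on some convex bodies its dimension must be a power of $1/\eta$, even for linear landscapes. Only evaluations are counted, and the exponent of the logarithm is a large absolute constant.**

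***Index Terms*—Black-box complexity, contraction, exploitation, exploration, log-concave distribution, optimization hardness.**

## I. Introduction

Random sampling reaches the best $\eta$-fraction of a search space in about $1/\eta$ evaluations, whatever the dimension [2]. Rank goals of this kind are also the basis of ordinal optimization [3]. Exploitation should do much better. Chen *et al.* [1] studied a search whose scope is contracted in stages. Their *Optimal Contraction Theorem* says that about $\log_2(1/\eta)$ equal contractions are best, and they proposed the relative volume of an easy region as the factor that governs the tradeoff between exploration and exploitation. The dimension appears nowhere in their cost function. As they point out, however, the model does not say how a contraction is performed. Pure adaptive search [4] makes a similar idealization.

Guarantees for actual optimizers look different. Convex and quasi-convex problems can be solved without derivatives at a cost polynomial in the dimension $n$ [5]–[7]. Comparison-based methods pay at least a factor $n$ and use regularity assumptions [8]–[10]. For a small error in objective value, nearly $n^2$ evaluations are necessary [11], [12]. Random embeddings avoid the dependence on $n$ when the objective varies along only a few directions [13], [14]. On the sphere, random subspaces also sample arbitrary sets well [15], but this relies on rotational symmetry.

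The question behind [1] therefore remains: do volume ratios alone control the cost of an optimizer that receives nothing except evaluations? We prove that they do when the easy region is a quasi-concave funnel at the top of an otherwise arbitrary landscape. To our knowledge, no bound that is polylogarithmic in $1/\eta$ and independent of $n$ has been published for quasi-concave landscapes on general convex bodies, even when the funnel is the whole space.

Our contraction is a guided form of Eldan's stochastic localization [16], viewed as conditioning on noisy observations [17]. Its analysis relies on the Kannan–Lovász–Simonovits (KLS) conjecture, recently proved by Bizeul, Klartag, and Lehec using a criterion of Song and Zhang [18].

Section II defines the landscapes and the cost. Section III gives the optimizer and the main theorem. Section IV shows that fixed subspaces fail and discusses the bounds. Section V concludes. All proofs are in the Appendices.

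## II. Landscape Characterization Based on Rank and Volume

Let $\mu$ be a probability distribution on $\mathbb R^n$ with a log-concave density. The search space $\mathcal B$ is the convex set on which the density is positive. The main example is the uniform distribution on a convex body, for which $\mu$ is relative volume. A Borel function $f:\mathcal B\to\mathbb R$ is to be maximized.

*Definition 1—$\eta$-optimal point:* A point $x\in\mathcal B$ is $\eta$-optimal if $\mu\{f>f(x)\}\le\eta$.

*Definition 2—funnel landscape:* The class $\mathcal F(\rho)$ consists of those $f$ for which some $\tau_0\in[-\infty,\infty)$ satisfies the following conditions.

1) $\mu\{f>\tau_0\}\ge\rho$.
2) $\{f\ge\tau\}$ is convex for every $\tau>\tau_0$.
3) $\mu\{f=\tau\}=0$ whenever $\tau_0<\tau<\sup f$.

The set $\{f>\tau_0\}$ is the *funnel*. Outside it, the landscape may be flat, rugged, or deceptive. Continuity is not required anywhere. The number $\rho$ plays the role of the strict optimality ratio of [1]. Concave functions belong to $\mathcal F(1)$, and the indicator of a convex set of measure $\rho$, that is, a pulse, belongs to $\mathcal F(\rho)$.

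*Definition 3—optimizer and cost:* An optimizer knows $\mu$ and evaluates $f$ at adaptively and randomly chosen points of $\mathcal B$. Its cost is the number of evaluations. All other computation, including exact sampling from known distributions, is free. It is *comparison-based* if it uses only the order of the observed values.

As in [1], a sample is explorative if it is generated independently of earlier observations.

We write $U$ for the open Euclidean unit ball and $\nu_{\mathcal K}$ for $\nu$ conditioned on $\mathcal K$. A distribution is *isotropic* if it has mean zero and identity covariance, which can always be arranged by an affine change of coordinates. Unnumbered $c$ and $C$ are positive absolute constants that may change from line to line.

## III. Dimension-Free Contraction Theorem

We first describe a three-stage optimizer. Take $\mu$ isotropic and assume $\eta\le\rho/32$, decreasing $\eta$ if necessary. For $0<p\le1/2$ and a large constant $C_1$, put

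$$j(p)=\lceil C_1\ln(1/p)\rceil,\qquad \kappa(p)=\frac{p^2}{8j(p)},\qquad r(p)=\frac{p\,\kappa(p)}{64}.\tag{1}$$

The other parameters depend only on $\eta$ and are listed in Appendix B.

*First stage—exploration:* Let $p=\rho/16$ and $j=j(p)$. Evaluate $\lceil4j/\rho\rceil$ independent samples from $\mu$, and let $\tau_1$ be the $(j+1)$th largest value. The *anchor* $x_0$ is $1-\kappa(p)$ times the average of the best $j$ samples.

*Second stage—lifting:* For $x\in\mathcal B$ and $0\le\lambda\le\Lambda$, put $Q=Q(x,\lambda)=(x+\lambda x_0)/(1+\lambda)$ and

$$h(x,\lambda)=\begin{cases}f(Q),&f(Q)>\tau_1,\ \lambda\le1\\ \tau_1-\lambda,&f(Q)>\tau_1,\ \lambda>1\\ -\infty,&f(Q)\le\tau_1.\end{cases}\tag{2}$$

A point far outside the funnel is thus rated by how strongly it must be pulled toward the anchor. One value of $h$ costs one evaluation of $f$, and comparing values of $h$ requires only comparisons of $f$. Let $\nu_0$ be the law of $1-\kappa(\eta)$ times the average of $j(\eta)$ independent samples from $\mu$.

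*Third stage—contraction:* Starting from $\nu=\nu_0$, repeat the following $N$ times, each time in coordinates that make $\nu$ isotropic.

1) Draw $V_1,\dots,V_m$ from $\nu$ and let $\mathcal T=\mathrm{conv}(0,V_1,\dots,V_m)$. Define
$$\mathcal P(x)=\big((1-\delta)\mathcal T+\delta x\big)\times[0,\Lambda].$$
Parametrize this set by barycentric coordinates and $\lambda$, that is, by a polytope of dimension $m+1$.

2) Draw two independent batches of $m$ samples from $\nu$. For each batch, with average $\bar X$, run the local search of Lemma 3 for $h$ on the parameter polytope of $\mathcal P(\bar X)$. The best value found is the *score* of the batch. Keep the batch $X_1,\dots,X_m$ with the higher score, breaking ties by a fair coin.

3) Put $Y_i=\alpha X_i+Z_i$ with independent standard Gaussian vectors $Z_i$. Independently draw $X_i^*$ with density proportional to $\nu(x)\exp(-|Y_i-\alpha x|^2/2)$, and set
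$$\Gamma=m^{-1/2}\sum_{i=1}^m(Y_i-\alpha X_i^*).$$

4) Draw a fresh $X\sim\nu$, put $Y=\varepsilon X+\Gamma$, and replace $\nu$ by
$$\nu^+(x)\propto\nu(x)\exp(-|Y-\varepsilon x|^2/2).\tag{3}$$

Only step 2 evaluates $f$. Every point it evaluates is a convex combination of points of $\mathcal B$. This matters because a Gaussian perturbation with a fixed variance per coordinate leaves a cube of high enough dimension. The search along $\mathcal T$ compensates for the directions in which the target is very thin. The winning batch is then biased toward the target, and steps 3 and 4 turn this bias into growth of the target's probability.

The analysis in Appendices A–D gives the following result.

*Theorem 1—dimension-free contraction theorem:* There are absolute constants $c,C>0$ such that the following hold for every $n$, every log-concave density $\mu$ on $\mathbb R^n$, and all $0<\rho\le1$ and $0<\eta\le1/2$.

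1) *The costs of exploration and exploitation add.* Given $\rho$ and $\eta$, the comparison-based optimizer above makes at most
$$\frac C\rho\ln\frac2\rho+C\Big(\ln\frac2\eta\Big)^{C}\tag{4}$$
evaluations. For every $f\in\mathcal F(\rho)$, it evaluates an $\eta$-optimal point with probability at least $0.9$.

2) *The hardness need not be known.* There is a comparison-based optimizer, depending only on $\mu$, whose expected cost until it evaluates an $\eta$-optimal point is at most (4) for every $\rho$, $\eta$, and $f\in\mathcal F(\rho)$.

3) *Both volume ratios must be paid for.* Let $\eta\le\rho/2$. Suppose that an optimizer, comparison-based or not, evaluates an $\eta$-optimal point within $T$ evaluations with probability at least $1/2$ for every $f\in\mathcal F(\rho)$. Then
$$T\ge c\big(1/\rho+\ln(1/\eta)\big).$$

The theorem describes a threshold in the budget $T$. Below $c/\rho$, no optimizer can reliably enter every funnel, so the worst-case cost of random sampling for that task is optimal up to a constant. Above a constant multiple of $\rho^{-1}\ln(2/\rho)$, the best $\exp(-T^{c})$-fraction is attainable, whereas random sampling attains about $1/T$. Both statements hold uniformly in the dimension.

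## IV. Fixed Subspaces, Analysis, and Discussion

A simpler route to a dimension-free bound would be to choose one random subspace of dimension $\mathrm{polylog}(1/\eta)$ and apply a classical method inside it. On general convex bodies this cannot work.

*Theorem 2—failure of fixed subspaces:* There is $c>0$ such that, for every sufficiently small $\eta$, there exist a convex body $\mathcal B$ with uniform $\mu$ and a random linear function $f$ with the following property. Every affine subspace of dimension at most $\eta^{-c}$ contains an $\eta$-optimal point with probability at most $1/5$.

*Remark:* By averaging, the same holds for a random subspace independent of $f$. In particular, an optimizer that only forms affine combinations of its explorative samples needs a power of $1/\eta$ of them. The theorem does not cover subspaces that are redrawn adaptively or followed by a nonlinear projection onto $\mathcal B$.

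*Remark:* The goal in Theorem 1 allows no slack in objective value. This is essential for a rank guarantee. For $f(x)=-|x_1|$ on $[-1,1]^n$, an $\eta$-optimal point has error at most $\eta$. A bound polynomial in the inverse error would therefore give only a power of $1/\eta$.

*Remark:* The exponent in (4) cannot be less than 2. Zhang *et al.* [12] prove that randomized minimization of 2-Lipschitz convex functions on the unit ball, to error $n^{-1/2}$ with probability $1/2$, takes at least $cn^2/\ln n$ evaluations for large $n$. Shrinking the ball toward a minimizer shows that every $(8\sqrt n)^{-n}$-optimal point has this accuracy. With $L=\ln(1/\eta)$, the worst-case cost on $\mathcal F(1)$ over all dimensions is thus at least $cL^2/\ln^3L$ for large $L$. The model of [1] gives $O(L\ln L)$ at fixed confidence. For funnel landscapes it correctly predicts independence of the dimension, but it underestimates the price of contracting.

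*Remark:* Our exponent is large, and the optimizer is not proposed as a practical method. When $\rho=1$ and $n$ is small compared with $L$, the classical bounds are better.

## V. Conclusion and Prospect

For a landscape topped by a quasi-concave funnel, two volume ratios bound the cost of search on every convex space. Exploration is paid for once, at a price within a logarithmic factor of the best possible. Exploitation then costs a power of $\ln(1/\eta)$, regardless of the dimension.

Three questions remain open. The first is whether the factor $\ln(2/\rho)$ in (4) can be removed. The second is the best exponent of $\ln(2/\eta)$. The third is whether a dimension-free bound survives when plateaus or rugged layers occur inside the funnel, as in the landscapes with embedded hardness discussed in [1].

## Appendix A
## Analysis of Log-Concave Distributions

We use four known facts.

**(F1)** Log-concavity is preserved by affine maps, independent sums, and multiplication by log-concave functions. A real log-concave $\xi$ with mean 0 and variance 1 has density at most 1, and $\Pr(|\xi|>t)\le\exp(1-t)$ [19]. Hence $E|\xi|\ge1/4$, $E\xi_+\ge1/8$, and $\Pr(\xi>0)\ge1/64$. By separation, under an isotropic log-concave law, a convex set of full measure contains $U/8$, and one of measure above $63/64$ contains 0.

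**(F2)** The KLS theorem [18] states that every log-concave $\nu$ satisfies $\mathrm{Var}_\nu\,u\le C_P(\nu)E_\nu|\nabla u|^2$ with $C_P(\nu)\le C\|\mathrm{Cov}\,\nu\|_{\rm op}$. Its equivalent isoperimetric form [20] gives, after integration, a constant $c_0\in(0,1]$ such that for isotropic $\nu$,
$$\nu(\mathcal A+tU)\ge a+c_0ta(1-a),\qquad a=\nu(\mathcal A),\quad 0<t\le1.\tag{A1}$$

**(F3)** The quadratic transport distance satisfies $W_2^2(\nu',\nu)\le C\,C_P(\nu)\mathrm{Var}_\nu(d\nu'/d\nu)$ [21].

**(F4)** Suppose that we have a membership test for a convex $\mathcal D\subset\mathbb R^d$ and a point $y$ with $y+r_1U\subset\mathcal D\subset y+r_2U$. A point within total variation $\sigma$ of uniform on $\mathcal D$ can be generated with a number of tests polynomial in $d$, $\ln(r_2/r_1)$, and $1/\sigma$ [22], [23].

*Lemma 1—small tilts:* Let $\nu$ be isotropic and log-concave, $|u|\le c$, and $\nu^u\propto\exp\langle u,x\rangle\,\nu$. Then $\|d\nu^u/d\nu\|_{L^2(\nu)}\le2$ and
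$$\|d\nu^u/d\nu-1-\langle u,\cdot\rangle\|_{L^2(\nu)}\le C|u|^2.$$
There is a coupling $X\sim\nu$, $X+b\sim\nu^u$ with $|Eb-u|\le C|u|^2$ and $E|b|^2\le C|u|^2$.

*Proof:* The density bounds follow from $|\exp(t)-1-t|\le t^2\exp|t|$ and the tail bound in (F1). Testing the displayed bound against unit linear functions gives the estimate of the mean. The coupling comes from (F2) and (F3). ∎

*Lemma 2—transport into a convex set:* If $\nu$ is isotropic and log-concave, $\mathcal K$ is convex, and $\nu(\mathcal K)\ge\exp(-\ell)$ with $\ell\ge1$, then $W_2(\nu,\nu_{\mathcal K})\le C_2\ell^2$ for an absolute $C_2\ge1$.

*Proof:* Join $\mathcal K$ to $\mathbb R^n$ by at most $C\ell$ convex neighborhoods of $\mathcal K$, with consecutive measures differing by a factor of at most 2. Each conditional law is log-concave and at most $\exp(\ell)\nu$. By (F1), its covariance has norm at most $C\ell^2$. By (F2) and (F3), consecutive laws are at distance at most $C\ell$. ∎

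*Lemma 3—local search:* Let $\mathcal P\subset\mathbb R^d$ be a known convex body. Let $h:\mathcal P\to[-\infty,\infty)$ have convex superlevel sets, take each finite value on a null set, and be finite on a known convex subset of half the volume. For $q,\omega\in(0,1/2)$, there is a comparison-based search, of cost polynomial in $d$, $1/q$, and $\ln(1/\omega)$, whose best value $\Xi$ satisfies
$$\mathrm{vol}\{h\ge\Xi\}<\omega\,\mathrm{vol}\,\mathcal P$$
with probability at least $1-q$.

*Proof:* We implement a variant of pure adaptive search [4]. By John's theorem, assume $U\subset\mathcal P\subset d\overline U$. A convex subset of relative volume at least $\omega$ has inradius at least its volume divided by its surface area, hence at least $\omega/d$. By homothety about its incenter, a uniform point of this subset is the center of a contained ball of radius $\beta\omega/d$ with probability at least $1-\beta d$.

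Let $\mathcal D_0=\{h>-\infty\}$ and draw $y_0$ uniformly from the known subset. Given $(\mathcal D_i,y_i)$, use (F4) to draw two points of $\mathcal D_i$. Let $y_{i+1}$ be the better one, and let $\mathcal D_{i+1}$ consist of the points strictly better than the other. With exact samples, $y_{i+1}$ is uniform on $\mathcal D_{i+1}$ given that set, and the expected volume ratio is $2/3$. After $I=\lceil3\ln(2/(q\omega))\rceil$ rounds, the relative volume is below $\omega$ except with probability $q/2$.

Until the volume falls below $\omega$, each round differs from exact sampling with probability at most $\beta d+2\sigma$. Take $\beta=q/(4dI)$ and $\sigma=q/(8I)$. ∎

The search is always cut off at this cost, whether or not its hypotheses hold.

## Appendix B
## Analysis of the First Two Stages

Choose small absolute constants $c_1,c_2,c_3,c_4$, in this order, and a large constant $C_3$. Set

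$$\begin{aligned}
&\ell=20\big(1+\ln2+j(\eta)\ln(1/\eta)\big),\quad D=C_2\ell^2,\quad \gamma=1/25,\quad c_*=c_0\gamma/24,\\
&s=c_1/D^2,\quad q=c_2s,\quad m=\lceil C_3D^2/q^2\rceil,\quad \delta/(1-\delta)=\gamma q/(2D),\\
&\alpha^2=c_3/D,\quad \varepsilon=c_4\alpha/D^2,\quad N=\lceil2\ell/(c_*\varepsilon\alpha)\rceil,\quad \zeta=q^2/(4m),\\
&R=2^{N+8}D/(\zeta\eta),\quad \theta=r(\eta)/R,\quad \Lambda=2/\theta,\quad \omega=\big(\delta s\theta^2/(6\sqrt m)\big)^{m+1}.
\end{aligned}$$

The quantities $N$, $m$, $1/q$, and $\ln(1/\omega)$ are bounded by polynomials in $\ln(1/\eta)$. Lemma 3 therefore gives the cost (4). Decreasing $\eta$ to $\rho/32$ is harmless, since any fixed power of $\ln(64/\rho)$ is $O(1/\rho)$.

In high dimension, a random point of a convex set can be arbitrarily close to its boundary. The next lemma produces a point whose depth does not depend on $n$.

*Lemma 4—deep point:* Let $\mu$ be isotropic and log-concave, and let $\mathcal A$ be convex with $\mu(\mathcal A)\ge p$, where $0<p\le1/2$. Let $\bar X$ be the average of $j=j(p)$ independent samples $X_i\sim\mu_{\mathcal A}$. With probability at least $0.99$,
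$$(1-\kappa(p))\bar X+r(p)U\subset\mathcal A.$$

*Proof:* Let $z$ and $\Sigma$ be the mean and covariance of $\mu_{\mathcal A}$, and write $\|u\|=|\Sigma^{-1/2}u|$. Every unit linear marginal of $\mu_{\mathcal A}$ has density at most $1/p$, hence variance at least $p^2/12$. Thus $\|u\|\le4|u|/p$. Also $|z|\le p^{-1/2}$, so $\|z\|\le4/p^2$. By (F1), $z+u\in\mathcal A$ whenever $\|u\|<1/8$.

Put $u_0=-z$ and reveal the samples in turn. If $u_{i-1}\ne0$, apply Lemma 1 to $\mu_{\mathcal A}$, in its isotropic coordinates, with a tilt of small constant length $c'$ along $u_{i-1}$. This gives $b_i$ with $X_i+b_i\in\mathcal A$ and, conditionally on the past,
$$E\big\|u_{i-1}-\|u_{i-1}\|b_i\big\|^2\le(1-2c'+Cc'^2)\|u_{i-1}\|^2\le(1-c')\|u_{i-1}\|^2.$$
If $u_{i-1}=0$, take $b_i=0$. Set $u_i=u_{i-1}-t_ib_i$, where $t_i=\|u_{i-1}\|$ if this shortens the vector and $t_i=0$ otherwise. Then $t_i\le4/p^2$ always. For large $C_1$, Markov's inequality gives $\|u_j\|\le1/16$ with probability at least $0.99$.

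Write $\kappa=\kappa(p)$. Since $z+u_j+\sum t_ib_i=0$, every vector $e$ satisfies
$$(1-\kappa)\bar X+\kappa e=\frac{1-\kappa}j\sum_{i=1}^j\Big(X_i+\frac{\kappa jt_i}{1-\kappa}b_i\Big)+\kappa(z+u_j+e).$$
The coefficient of each $b_i$ inside the parentheses lies in $[0,1]$. If $|e|<p/64$, then $\|u_j+e\|<1/8$. The right side is then a convex combination of points of $\mathcal A$. ∎

If $f$ has a top plateau of positive measure, add $\exp(x_1)$ to $f$ on that plateau. The new function lies in $\mathcal F(\rho)$, and its $\eta$-optimal points are $\eta$-optimal for the old one. The two runs agree until an old maximizer is evaluated. We may thus assume that no level above $\tau_0$ has positive measure. The set $\mathcal G$ of $\eta$-optimal points is then convex and has measure $\eta$.

In the first stage, the expected number of samples in the funnel is at least $4j$. The expected number of $(\rho/16)$-optimal samples is at most $5j/16$. By Chebyshev's inequality, with probability at least $0.99$ we have $\tau_1>\tau_0$, and $\mathcal S=\{f>\tau_1\}$ has measure above $\rho/16$. In that case $\mathcal S$ is convex and contains $\mathcal G$. Given such a $\tau_1$, the best $j$ samples, in random order, are independent with law $\mu_{\mathcal S}$. Lemma 4 gives $x_0+r(\eta)U\subset\mathcal S$ except with probability $0.01$.

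Define the convex sets
$$\mathcal K=\{x:x+r(\eta)U\subset\mathcal G\},\qquad \mathcal C=\mathcal B\cap(\mathcal G+RU).$$
By Lemma 2, $E_\mu\mathrm{dist}(X,\mathcal G)\le D$. Distance to $\mathcal G$ is convex, so its value at 0 and its mean under $\nu_0$ are at most $D$. Likewise, its conditional mean at $x_0$ is at most $D/\eta$. Hence $x_0\in\mathcal C$ except with probability $0.01$. Lemma 4 applied to $\mathcal G$, and Markov's inequality, give
$$\nu_0(\mathcal K)\ge\eta^{j(\eta)}/2,\qquad \nu_0(\mathcal C^c)\le D/R.\tag{B1}$$

From now on, fix a first stage for which all these events occur. This has probability at least $0.97$. Call $(x,\lambda)$ a *goal pair* if $\lambda\le1$ and $Q(x,\lambda)\in\mathcal G$. The following properties hold, and they are invariant under affine changes of the $x$-coordinates.

**(P1)** The superlevel sets of $h$ are convex, and $h$ is larger at every goal pair than at any pair that is not a goal pair.

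**(P2)** $h$ is finite on $\mathcal C\times[\Lambda/2,\Lambda]$.

**(P3)** Put $\theta'=\theta^2/3$. For $k\in\mathcal K$ and $\pi\in\mathcal C\times[0,\Lambda]$, the pair $((k,0)+\theta'\pi)/(1+\theta')$ is a goal pair.

Property (P1) follows from (2), because preimages of convex sets under $Q$ are convex. For the others, note that if a convex set $\mathcal A$ contains $x+r(\eta)U$ and $x'\in\mathcal A+RU$, then
$$(x+tx')/(1+t)\in\mathcal A\qquad\text{for }0\le t\le\theta.$$
Taking $\mathcal A=\mathcal S$, $x=x_0$, and $t=1/\lambda$ proves (P2). In (P3), let $\lambda$ be the last coordinate of $\pi$. The new last coordinate is at most $\theta'\Lambda\le1$. The image of the new pair under $Q$ is $(k+tQ(\pi))/(1+t)$ with $t=\theta'(1+\lambda)\le\theta$. Since $Q(\pi)\in\mathcal C$, this image lies in $\mathcal G$.

## Appendix C
## Analysis of the Contraction Process

Every distribution produced by (3) is log-concave and concentrated on $\mathcal B$. Consider one contraction, in coordinates that make $\nu$ isotropic, and suppose that
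$$\nu(\mathcal K)\ge\exp(-\ell),\qquad \nu(\mathcal C^c)\le\zeta.\tag{C1}$$
Norms and $U$ now refer to these coordinates. Let $z$ be the mean of $\nu_{\mathcal K}$. Lemma 2 gives $|z|\le W_2(\nu,\nu_{\mathcal K})\le D$.

*Lemma 5—thickening:* With probability at least $1-q$,
$$\mathcal T\subset\mathcal C\quad\text{and}\quad z+\gamma U\subset\mathcal K-\mathcal T.\tag{C2}$$

*Proof:* By (F1), $0\in\mathcal C$. The first inclusion therefore fails with probability at most $m\zeta\le q/2$.

Couple each $V_i$ optimally with $k_i\sim\nu_{\mathcal K}$. The vectors $H_i=V_i-k_i+z$ are independent, with mean zero and $E|H_i|^2\le D^2$. Write $t_-=\max(-t,0)$. Symmetrization and the Rademacher contraction inequality [24] give
$$E\sup_{|g|\le1}\Big(E\langle g,H_1\rangle_--\frac1m\sum_i\langle g,H_i\rangle_-\Big)\le\frac{2D}{\sqrt m}.$$

If the second inclusion fails, separation gives a unit vector $g$ with $\langle g,k-v-z\rangle\le\gamma$ for all $k\in\mathcal K$ and $v\in\mathcal T$. Thus $\langle g,H_i\rangle_-\le\gamma$ for every $i$. Taking $v=0$ shows that, for this fixed $g$, the mean of $|\langle g,k-z\rangle|$ under $\nu_{\mathcal K}$ is at most $2\gamma$. By (F1),
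$$E\langle g,H_1\rangle_-=\tfrac12E|\langle g,H_1\rangle|\ge1/8-\gamma.$$
The supremum then exceeds $\gamma$. This has probability at most $2D/(\gamma\sqrt m)\le q/2$. ∎

For an unselected batch, $W=\sqrt m\,\bar X$ is isotropic and log-concave. Write its conditional probability of winning as $(1+w(W))/2$, averaged over $\mathcal T$, the rival batch, the searches, and the coin. Then $|w|\le1$ and $Ew(W)=0$. The winning batch has density $1+w(W)$ with respect to $\nu^{\otimes m}$. Let $P_g$ be the probability that the contraction evaluates a goal pair.

*Lemma 6—bias of the winner:* $E[w(W)\langle z,W\rangle]\ge c_*-2P_g/s$.

*Proof:* We show that a batch tilted toward $z$ wins more often. Fix $\mathcal T$ satisfying (C2), and fix a level $\tau$ not exceeding the value of any goal pair. Define the convex set
$$\mathcal A_\tau=\{x\in\mathcal B:\ \mathrm{dist}(x,\mathcal K)<D/q,\ \ h\ge\tau\text{ somewhere on }\mathcal P(x)\}.$$

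*Claim.* If $x\in\mathcal A_\tau$, $|e|<\gamma/2$, and $x'=x+s(z+e)/\sqrt m\in\mathcal C$, then $h\ge\tau$ on at least an $\omega$-fraction of the parameter polytope of $\mathcal P(x')$.

To prove it, write $x=k_0+b$ with $k_0\in\mathcal K$ and $|b|<D/q$. The vector $e_1=e+\delta b/(1-\delta)$ has length below $\gamma$. By (C2), there is $v'\in\mathcal T$ with $k_1=z+e_1+v'\in\mathcal K$. Hence
$$k=(1-\delta)k_1+\delta k_0=(1-\delta)v'+\delta x+(1-\delta)(z+e)$$
belongs to $\mathcal K$. Choose $\pi=((1-\delta)v+\delta x,\lambda)\in\mathcal P(x)$ with $h(\pi)\ge\tau$, and let $\beta=s\delta/((1-\delta)\sqrt m)$. The pair $\pi'=(1-\beta)\pi+\beta(k,0)$ has first component
$$(1-\delta)\big((1-\beta)v+\beta v'\big)+\delta x',$$
so $\pi'\in\mathcal P(x')$. For every $\pi''\in\mathcal P(x')\subset\mathcal C\times[0,\Lambda]$, the pair
$$\frac{\pi'+\beta\theta'\pi''}{1+\beta\theta'}=\frac{(1-\beta)\pi+\beta\big((k,0)+\theta'\pi''\big)}{1+\beta\theta'}$$
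is, by (P3), a convex combination of $\pi$ and a goal pair. By (P1), its value is at least $\tau$. These pairs are the image of a homothetic copy of the parameter polytope, of ratio at least $\beta\theta'/2$. This proves the claim.

Next we check the hypotheses of Lemma 3. The region where $h$ is known to be finite is supplied by (P2). Fix $x$. For almost every two parameter points, their two images under $Q$ have a joint density in $\mathbb R^{2n}$ when the $V_i$ are random, because the coefficients of $V_1,V_2$ form an invertible $2\times2$ matrix. The two points therefore almost surely do not share a finite value of $h$. By Fubini's theorem, $h$ takes each finite value on a null set of parameters, for almost every $(\mathcal T,x)$.

Use Lemma 1 to couple each sample of a batch with a sample tilted by $sz/\sqrt m$. Let $W'$ be the normalized sum of the tilted batch. Its law is that of $W$ tilted by $sz$. Independence gives
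$$E|W'-W-sz|^2\le Cs^2D^2/m.$$
With $t=s\gamma/4$, we thus have $|W'-W-sz|\le t$ except with probability $q$. By Lemma 1 and Cauchy–Schwarz, $W'/\sqrt m\notin\mathcal C$ with probability at most $2\sqrt{m\zeta}=q$.

Let $\Xi$ and $\Xi'$ denote the scores of an ordinary batch and of a tilted batch. Put $a(\tau)=\Pr(\Xi\ge\tau\mid\mathcal T)$. Convexity gives $E\,\mathrm{dist}(\bar X,\mathcal K)\le D$, so $\Pr(\bar X\in\mathcal A_\tau)\ge a(\tau)-q$. The function $\varphi(a)=a+c_0ta(1-a)$ is increasing and 2-Lipschitz on $[0,1]$. By (A1),
$$\Pr(W\in\sqrt m\,\mathcal A_\tau+tU)\ge\varphi(a(\tau))-2q.$$
On this event, outside the two exceptions above, the claim applies to $x'=W'/\sqrt m$. A successful local search then has $\Xi'>\tau$. Therefore
$$\Pr(\Xi'>\tau\mid\mathcal T)\ge\varphi(a(\tau))-5q.$$

Now take $\tau$ to be the score of an independent ordinary rival. This level is admissible unless the rival evaluates a goal pair. Moreover, $a(\tau)$ then stochastically dominates the uniform law on $[0,1]$, and $\int_0^1\varphi=1/2+c_0t/6$. Averaging over the rival and $\mathcal T$, and using Lemma 5, the tilted batch wins with probability at least $1/2+c_0t/6-6q-P_g$. Equivalently,
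$$Ew(W')\ge2c_*s-12q-2P_g.$$
On the other hand, Lemma 1 applied to the law of $W$ gives
$$Ew(W')\le sE[w(W)\langle z,W\rangle]+Cs^2D^2.$$
Divide by $s$ and take $c_1,c_2$ small. ∎

*Lemma 7—gain of one contraction:* Under (C1),
$$E\ln\frac{\nu^+(\mathcal K)}{\nu(\mathcal K)}\ge\frac{c_*\varepsilon\alpha}2-P_g.$$
With or without (C1), $E\nu^+(\mathcal A)\le2\nu(\mathcal A)$ for every measurable $\mathcal A$.

*Proof:* Let $E_0$ denote expectation when steps 3 and 4 are applied to an unselected batch. The actual law of these steps is obtained by weighting with $1+w$, where $w=w(W)$.

Under $E_0$, the pair $(X_i^*,Y_i)$ has the same law as $(X_i,Y_i)$. Hence $\Gamma$ is exactly standard Gaussian, and $\nu^+$ is the conditional law of $X$ given $Y$. Thus $E_0\nu^+(\mathcal A)=\nu(\mathcal A)$, which gives the second assertion.

We first transfer the bias from $W$ to $\Gamma$, using a known maximal-correlation bound (see [25]). For square-integrable $\psi$, Gaussian integration by parts and Bessel's inequality give
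$$|\nabla_xE\psi(\alpha x+Z_1)|^2\le\alpha^2E\psi(\alpha x+Z_1)^2.$$
By (F2), conditional expectation from mean-zero functions of $Y_1$ to functions of $X_1$ has $L^2$ norm at most $C\alpha$. So does its adjoint. Therefore $\chi(X_1)=E_0[\langle z,X_1^*\rangle\mid X_1]$ has mean zero and $L^2$ norm at most $C\alpha^2D$. By independence,
$$\begin{aligned}E_0[w\langle z,\Gamma\rangle]&=\alpha E_0\Big[w\Big(\langle z,W\rangle-m^{-1/2}\sum_i\chi(X_i)\Big)\Big]\\&\ge\alpha E_0[w\langle z,W\rangle]-C\alpha^3D.\end{aligned}\tag{C3}$$

Let $J=\nu^+(\mathcal K)/\nu(\mathcal K)$. As a function of $Y$, it is the likelihood ratio of $\varepsilon(X+b)+\Gamma$ to $\varepsilon X+\Gamma$. Here $X+b\sim\nu_{\mathcal K}$ is an optimal coupling independent of $\Gamma$, so $Eb=z$ and $E|b|^2\le D^2$. We have $E_0J=1$, and joint convexity of relative entropy gives $E_0[-\ln J]\le\varepsilon^2D^2/2$. Since $J-1-\ln J\ge0$ and $1+w\le2$,
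$$E_0[(1+w)\ln J]\ge E_0[wJ]-\varepsilon^2D^2.\tag{C4}$$

Now put $\psi(y)=E_0[w\mid Y=y]$ and $u(x)=E_0\psi(\varepsilon x+\Gamma)$. Then $E_0[wJ]=E_0[u(X+b)-u(X)]$. Since $|\psi|\le1$, integration by parts and Bessel's inequality give
$$\nabla u(x)=\varepsilon E_0[\psi(\varepsilon x+\Gamma)\Gamma],\qquad \|\nabla^2u\|_{\rm HS}\le\sqrt2\,\varepsilon^2.$$
Applying (F2) to each partial derivative yields $E_0|\nabla u(X)-E_0\nabla u(X)|^2\le C\varepsilon^4$. Taylor's formula and Cauchy–Schwarz now give
$$E_0[wJ]\ge\varepsilon E_0[\psi(Y)\langle z,\Gamma\rangle]-C\varepsilon^2D^2.$$
Substitute $\Gamma=Y-\varepsilon X$. Since $X$ is centered and independent of $w$,
$$E_0[\psi(Y)\langle z,Y\rangle]=E_0[w\langle z,Y\rangle]=E_0[w\langle z,\Gamma\rangle].$$
Also $|E_0[\psi(Y)\langle z,X\rangle]|\le D$. Combining these estimates with (C3), (C4), and Lemma 6,
$$E\ln J\ge\varepsilon\alpha\big(c_*-2P_g/s-C\alpha^2D\big)-C\varepsilon^2D^2.$$
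For small $c_3$ and $c_4$, the two error terms total at most $c_*\varepsilon\alpha/2$, and $2\varepsilon\alpha/s\le1$. ∎

*Proof of Theorem 1, item 1:* Let $\nu_t$ be the distribution after $t$ contractions. Put $\Delta_t=1+\ln(1/\nu_t(\mathcal K))$ until a goal pair has been evaluated, and $\Delta_t=0$ afterward. By (B1), $\Delta_0\le\ell/20$. Let $\sigma$ be the first time at which a goal pair has been evaluated, or $\Delta_t>\ell$, or $\nu_t(\mathcal C^c)>\zeta$.

Before time $\sigma$, (C1) holds. Evaluating a goal pair lowers the potential by at least an extra 1, which cancels the term $P_g$ in Lemma 7. Thus $\Delta_t$ falls in conditional expectation by at least $c_*\varepsilon\alpha/2$ per contraction, and
$$E\Delta_{\sigma\wedge N}+\tfrac12c_*\varepsilon\alpha\,E(\sigma\wedge N)\le\ell/20.$$
By the choice of $N$, the events $\{\sigma>N\}$ and $\{\sigma\le N,\ \Delta_\sigma>\ell\}$ have total probability at most $0.05$.

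By Lemma 7 and (B1), the probability that $\nu_t(\mathcal C^c)>\zeta$ for some $t\le N$ is at most $2^{N+1}D/(R\zeta)<0.01$. In every remaining case, a goal pair has been evaluated. Including the first stage, the failure probability is below $0.1$. ∎

*Proof of Theorem 1, item 2:* For $i=1,2,\dots$, let $\rho_i$ and $\eta_i$ be the smallest admissible powers of $1/2$ for which the respective terms of (4) are at most $2^i$. Skip $i$ if either does not exist. Run the optimizer afresh with these parameters, at cost at most $2^{i+1}$.

Once $2^i$ exceeds a constant multiple of (4), we have $\rho_i\le\rho$ and $\eta_i\le\eta$. Since $\mathcal F(\rho)\subset\mathcal F(\rho_i)$, each further run succeeds with probability at least $0.9$. The expected remaining cost is bounded by a geometric series of ratio $0.2$. Enlarging $C$ completes the proof. ∎

## Appendix D
## Analysis of the Lower Bounds

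*Proof of Theorem 1, item 3:* The variable $t(x)=\mu\{y:y_1\le x_1\}$ is uniform on $[0,1]$, and the preimage of an interval is convex.

First, divide $[0,1]$ into $M=\lfloor1/\rho\rfloor$ equal intervals. Let $f$ indicate that $t(x)$ lies in a randomly chosen one. Then $f\in\mathcal F(\rho)$, and only points of that pulse are $\eta$-optimal. The success probability is at most $T/M$, so $T\ge1/(4\rho)$.

Second, let $k=\lceil\log_2(1/\eta)\rceil-1$. Choose $[0,1]=I_0\supset\dots\supset I_k$, each interval being a random half of its predecessor. Put $f=k$ when $t\in I_k$, and
$$f=i+\tfrac12-2^{i}\,\mathrm{dist}(t,I_{i+1})\qquad\text{when }t\in I_i\setminus I_{i+1}.$$
Then $f\in\mathcal F(1)$. Since $2^{-k}>\eta$, success requires hitting $I_k$. At each evaluation, tell the optimizer all the random choices up to and including the first one that excludes its point. This determines the value. The number of newly revealed choices has conditional mean at most 2, and success reveals all $k$. Markov's inequality gives $T\ge k/4$. Together, the two bounds prove the item. ∎

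*Proof of Theorem 2:* Let $d=\lfloor\eta^{-c}\rfloor+1$, and define $t>0$ by $\exp(t^2/4)=4\cdot10^5d^2$. We let $n\to\infty$ with $d$ fixed. Draw $M=1000d^2n$ independent standard Gaussian vectors $a_i\in\mathbb R^n$, and set
$$\mathcal H=\{x:|x|\le2,\ |\langle a_i,x\rangle|\le t\text{ for all }i\}.$$
The landscape will be $\langle g,x\rangle$ for a further standard Gaussian vector $g$.

*All sections are narrow.* Fix a finite $1/(10\sqrt d)$-net, in Hausdorff distance, of the nonempty compact convex subsets of the closed ball of radius 2 in $\mathbb R^d$. The support function $\phi$ of a member is 2-Lipschitz. Let $O$ range over $n\times d$ matrices with orthonormal columns, and let $g_d$ be standard Gaussian in $\mathbb R^d$. Symmetrization and the vector contraction inequality [26], which costs $\sqrt2$ times the Lipschitz constant, give
$$E\sup_O\Big(E\phi(g_d)-\frac1M\sum_i\phi(O^{\mathsf T}a_i)\Big)\le4\sqrt2\,d\sqrt{n/M}<0.18.$$
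The supremum is a $2/\sqrt M$-Lipschitz function of $(a_i)$. By Gaussian concentration, with probability tending to one it is at most $0.2$ for every member of the net. With probability tending to one, we also have $|a_i|^2\le2n$ for all $i$, and the matrix with rows $a_i$ has norm at most $2\sqrt M$. The latter gives $M^{-1}\sum_i|O^{\mathsf T}a_i|\le2\sqrt d$ for all $O$. Fix vectors $a_i$ with these properties.

The support function of $\{y:Oy\in\mathcal H\}$ is at most $t$ at every $O^{\mathsf T}a_i$. Approximating this set by a member of the net shows that every $d$-dimensional linear subspace $\mathcal E$ satisfies
$$E\max_{x\in\mathcal E\cap\mathcal H}\langle g,x\rangle\le t+1.$$
The maximum is nonnegative, so it exceeds $u=10(t+1)$ with probability at most $0.1$.

*The whole body is wide.* Let $\mu'$ be the Gaussian law $N(0,I/n)$ conditioned on $\mathcal H$. By Šidák's inequality [27], the Gaussian measure of the intersection of the slabs is at least the product of their measures, hence at least
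$$\big(1-2\exp(-t^2/4)\big)^M\ge\exp(-n/100).$$
The event $|x|\notin[1/2,2]$ has Gaussian measure at most $2\exp(-n/4)$. Thus $\mu'\{|x|\ge1/2\}\to1$.

The law $\mu'$ is centered, and its covariance is at most $I/n$ by the Brascamp–Lieb inequality [28]. Independent $X,X'\sim\mu'$ therefore satisfy $E\langle X,X'\rangle^2\le1/n$. Given $X$ and $X'$, the correlation of the Gaussian variables $\langle g,X\rangle$ and $\langle g,X'\rangle$ consequently tends to zero in probability. It follows that the variance over $g$ of $\mu'\{\langle g,x\rangle>u\}$ tends to zero. Its mean is at least
$$\Pr(N(0,1)>2u)-o(1)\ge d^{-C}-o(1).$$
For small $c$ and $\eta$, we have $d^{-C}\ge4\eta$. For large $n$, then, $\mu'\{\langle g,x\rangle>u\}>2\eta$ with probability at least $0.9$.

Finally, let
$$\mathcal B=\{(x,y)\in\mathcal H\times\mathbb R^{n'}:\ n|x|^2+|y|^2\le n'\},\qquad f(x,y)=\langle g,x\rangle.$$
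For $n'>4n$, the $x$-marginal of the uniform law has density proportional to $(1-n|x|^2/n')^{n'/2}$ on $\mathcal H$. For large $n'$, it is within total variation $\eta$ of $\mu'$. An affine subspace of dimension at most $d-1$ projects into some $\mathcal E$. With probability at least $0.8$, all its points in $\mathcal B$ have $f\le u$, while $\mu\{f>u\}>\eta$. None of them is then $\eta$-optimal. ∎
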